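# ONE DENOMINATOR SUFFICES: A SHORT CONVERGENCE PROOF FOR GAUSS-NEWTON STEP-SIZED ZEROTH-ORDER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GaNsZO is a zeroth-order (ZO) optimizer that divides each step by a moving average of directional Gauss-Newton curvatures. Its main theorem asserts that an $\epsilon$-stationary point is found in $O(d_{\rm eff}\max\{\Delta L_1/\epsilon^2,\Delta L_1\sigma^2/\epsilon^4\})$ iterations. We give a short proof of this rate from one pathwise inequality and one Cauchy-Schwarz estimate, used twice. The proof keeps the algorithm and its assumptions, and covers every $\epsilon>0$ when the averaging weight or the clipping level is chosen according to $\epsilon$. The formal version of the theorem allows *arbitrary* values of these parameters, and we show that in this generality it is *false*. Our argument proves the formal version, with its original stepsize and iteration count, under two explicit conditions. Counterexamples show that neither condition can be dropped.

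## 1 INTRODUCTION

ZO methods such as MeZO (Malladi et al., 2023) train a model by measuring slopes along random directions. GaNsZO (Anonymous, 2026), which we call *the submission*, also measures the curvature along each direction and uses it to scale the step. Its convergence guarantee appears informally as Theorem 4.1 and formally as Theorem C.6.

The difficulty is the random denominator, which depends on both the direction and the mini-batch. The submission handles the direction through separate estimates for signal and noise, the second resting on a lemma about ratios of Gaussian quadratic forms. It handles the mini-batch through an inequality that is not valid. This raises a question: *Can one elementary estimate handle both dependencies?*

It can, once the denominator is compared with the largest value that any batch could give it. Our contributions are:

1. **A shorter proof.** A single moment bound controls signal, noise and batch-induced bias (Theorem A.5). The proof needs no polar decomposition, spherical moments or matrix inverses, and the ambient dimension never appears.
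2. **The claimed rates.** We obtain the rate of Theorem 4.1 for every $\epsilon>0$, with suitable parameters (Corollary A.7). We obtain Theorem C.6 under two explicit conditions (Corollary A.6).
3. **The limits of the claim.** We do not prove Theorem C.6 as printed, because it is false. Propositions 2 and 3 give one counterexample for each added condition.

## 2 Related Works

**Analyses of GaNsZO.** The closest works are the submission and its arXiv version (Yang et al., 2026). The latter replaces Theorem C.6 by a different theorem, with assumptions on individual examples. Its bound already contains a bias term for the shared mini-batch, obtained by replacing one example at a time. It also reaches $O(\epsilon^{-4})$ iterations by shrinking the averaging weight with $\epsilon$. Neither observation originates here. That theorem covers the unclipped recursion and tracks the batch size, which we do not. We work under the submission's assumptions and need no replacement argument. This comparison rests on the statement and proof description in the main text of Yang et al. (2026).

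**Zeroth-Order Optimization.** The descent-and-telescope scheme is standard (Ghadimi & Lan, 2013; Nesterov & Spokoiny, 2017). Yue et al. (2023) and Malladi et al. (2023) use fourth moments to replace the dimension by a Hessian trace, and Akiyama (2026) removes the need for a local Hessian envelope. These results concern steps that are not divided by a sampled curvature. Kim et al. (2021) analyze one-dimensional Newton steps for noiseless convex problems.

**Stepsizes Correlated with the Gradient.** Li & Orabona (2019) show that such correlation can reverse the expected update. Orvieto et al. (2022) use two quadratics of unequal curvature to show that it biases the stochastic Polyak method, and our first counterexample adapts their idea. We borrow the comparison with a noise-independent denominator from the AdaGrad analysis of Ward et al. (2019). Zaheer et al. (2018) control the correlation by giving the fresh sample little weight. Our exponential hitting-time bound follows the drift method of Hajek (1982).

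## 3 Motivation and Analysis

### 3.1 Preliminaries

Let $L(\theta)=\mathbb E_{\mathcal B}L(\theta;\mathcal B)$ on $\mathbb R^d$, where each batch loss has the form $g\circ h$ with a convex outer loss $g$. Suppose that $\Delta=L(\theta_0)-\inf L$ is finite. The batch Gauss-Newton matrix is $G(\theta;\mathcal B)=J_h^\top\nabla^2g\,J_h\succeq0$, and its mean is $G(\theta)$.

Fix $\alpha\in(0,1)$ and $0<c_0\le c_1$. At step $t$, Algorithm 2 of the submission independently draws a batch $\mathcal B_t$ and a standard Gaussian or Rademacher direction $z_t$. It then sets

$$
\begin{aligned}
m_t&=(1-\alpha)\,\mathrm{clip}_{[c_0,c_1]}(D_{t-1}),\\
D_t&=m_t+\alpha\, z_t^\top G(\theta_t;\mathcal B_t)z_t,\\
\theta_{t+1}&=\theta_t-\frac{\eta_t}{D_t}\langle\nabla L(\theta_t;\mathcal B_t),z_t\rangle z_t .
\end{aligned}\tag{1}
$$

Here $D_t$ is the submission's $\sigma_t$, and $D_{-1}=1$. The stepsize $\eta_t$ may depend on the past, and $\mathbb E_t$ denotes expectation given the past.

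The assumptions are listed in Appendix A. In brief, $d_{\rm eff}L_1$ bounds the trace of an upper envelope of the Hessian, and $\sigma^2$ bounds the gradient variance. The constants $\gamma_1,\gamma_2$ compare $G(\theta)$ with the envelope, while $\beta_1,\beta_2$ compare $G(\theta;\mathcal B)$ with $G(\theta)$. We write

$$
c'=\alpha\gamma_2\beta_2d_{\rm eff}L_1,\qquad \underline m=(1-\alpha)c_0,\qquad \overline m=(1-\alpha)c_1,\qquad \rho=1-\beta_1/\beta_2 .
$$

The number of iterations needed to find an $\epsilon$-stationary point is $T_\epsilon=\inf\{t\ge0:\|\nabla L(\theta_t)\|\le\epsilon\}$.

### 3.2 Revisiting the Original Theorem

Theorem C.6 requires $\eta_t\le\eta_t^\circ$, where

$$
\eta_t^\circ=\min\left\{\frac{\alpha\gamma_1^2\beta_1^2}{2\gamma_2\beta_2},\ \frac{\epsilon^2}{12\pi\sigma^2}\cdot\frac{\gamma_1\beta_1m_t}{c'+m_t}\right\}.\tag{2}
$$

It claims that $O(\max\{N_1,N_2\})$ iterations suffice, with

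$$
N_1=\frac{\Delta}{\epsilon^2}\frac{(c'+\overline m)\gamma_2\beta_2}{\gamma_1^2\beta_1^2},\qquad
N_2=\frac{\Delta\sigma^2}{\epsilon^4}\frac{(c'+\overline m)(c'+\underline m)}{\gamma_1\beta_1\underline m}.\tag{3}
$$

An iteration count needs a lower bound on the steps, so we read the claim with $\eta_t=\eta_t^\circ$. Its $O(\cdot)$ suppresses a factor $1/\alpha$ coming from the first entry of (2).

Two steps of the submission's proof fail in general. Its Eq. (18) replaces $1/D_t$ by a lower bound, although the factor multiplying $1/D_t$ can be negative. This discards a real bias: batches with low curvature take longer steps, so their gradients receive too much weight. Also, the last inequality of its Eq. (23) implicitly uses $\alpha\ge1/2$.

## 4 Our Method

### 4.1 Motivation

Drop the index $t$, and consider

$$
U=m+\alpha\beta_2\,z^\top G(\theta)z,\qquad w=1-m/U .
$$

The quantity $U$ bounds $D$ from above and does not depend on the batch, so gradient noise divided by $U$ has mean zero. The number $w$ is the share of $U$ that comes from fresh curvature.

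Both the Taylor remainder and the cost of replacing $D$ by $U$ carry a factor $w$. Moreover, $w/m=1/m-1/U$. An *upper* bound on these errors therefore follows from a *lower* bound on $\mathbb E[\langle v,z\rangle^2/U]$. The descent term needs that same lower bound, so no separate noise estimate is required.

### 4.2 Theoretical analysis

The two conditions to be added to Theorem C.6 are

$$
\epsilon^2\ge72\,\rho^2\sigma^2\,c'/\underline m,\tag{4}
$$

$$
\underline m\ge(\tfrac12-\alpha)\,\gamma_2\beta_2d_{\rm eff}L_1.\tag{5}
$$

Condition (4) holds for every $\epsilon$ if $\sigma=0$ or $\beta_1=\beta_2$. Condition (5) holds whenever $\alpha\ge1/2$, including at the submission's default $\alpha=0.9$. For any problem and any $\epsilon$, both can be met by choosing $\alpha$ or $c_0$.

**Theorem 1 (Informal).** *Under the submission's assumptions:*

*(i) If (4) and (5) hold, the stepsize (2) gives $\mathbb E T_\epsilon=O(\max\{N_1,N_2\})$.*

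*(ii) For every $\epsilon>0$, an explicit choice of parameters gives*
$$
\mathbb E T_\epsilon=O\left(d_{\rm eff}\max\left\{\frac{\Delta L_1}{\epsilon^2},\frac{\Delta L_1\sigma^2}{\epsilon^4}\right\}\right).
$$

Appendix A contains the constants and the complete proof.

## 5 Counterexamples

**Dropping condition (4).** With the parameters held fixed, the algorithm can stall away from the minimizer of a one-dimensional quadratic.

**Proposition 2.** *Fix any $\alpha,c_0,c_1$, any $\rho\in(0,1)$ and any $\sigma>0$. Put $r=\alpha/(\overline m+3\alpha)$ and $\delta=\rho r^2\sigma/8$. There is a problem satisfying Assumptions A.1–A.4 with these $\rho$ and $\sigma$, with $L(\theta)=\theta^2/2+\mathrm{const}$ and $\theta_0=3\delta$, that has the following property. For all $0<\epsilon\le\delta$, all stepsizes $0\le\eta_t\le\eta_t^\circ$ and all $n$,*

$$
\Pr(T_\epsilon\le n)\le\left(1+\frac{n\epsilon^2}{12\pi\alpha\sigma^2}\right)\exp\left(-\frac{6\pi\alpha\delta^2}{\epsilon^2}\right).\tag{6}
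$$

For any $n$ polynomial in $1/\epsilon$, the right side tends to zero as $\epsilon\to0$. This refutes Theorem C.6, even at $\alpha=0.9$.

It also shows that (4) has the correct order in $\rho$ and $\sigma$. Fix $\alpha,c_0,c_1$ and let $\rho\le1/2$. In this example $\Delta=9\delta^2/2$, so for $n=O(\max\{N_1,N_2\})$ the prefactor in (6) is $O(\delta^2/\epsilon^2)$. The claimed count thus fails once $\epsilon$ is below a small multiple of $\rho\sigma$, whereas (4) holds once $\epsilon$ is above a large multiple.

**Dropping condition (5).** When $\alpha$ and $c_0$ are both small, the stepsize (2) can be too large even in the absence of bias.

**Proposition 3.** *Let $\alpha=10^{-3}$ and $\epsilon=1/4$. For all large $d$ there are clipping levels and a problem satisfying Assumptions A.1–A.4 with $\rho=0$, such that $\max\{N_1,N_2\}=O(d)$ but the stepsize (2) gives $\Pr(T_\epsilon\le n)=O(n/d^2)$.*

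Both propositions are proved in Appendix B. The convergence proof does not use them.

## 6 Conclusions

A batch-independent denominator reduces the analysis of GaNsZO to one moment bound. With fixed parameters, the claimed rate holds down to accuracy of order $\rho\sigma$ and can fail below it. Any finer accuracy is reached at the same rate by giving the fresh curvature less weight. As in the submission, these results concern exact directional derivatives and a clipped average, and they do not establish a speedup over MeZO.

## A Proofs

The following are Assumptions C.2–C.5 of the submission. Where it prints $J_h^\top\nabla g\,J_h$, we read the Gauss-Newton matrix used by its algorithm.

**Assumption A.1 (Effective dimension).** For each $\theta$ there is a matrix $H(\theta)\preceq L_1I$, with $\operatorname{tr}H(\theta)\le d_{\rm eff}L_1$, such that $\nabla^2L\preceq H(\theta)$ on a ball around $\theta$. The ball around $\theta_t$ contains $\theta_{t+1}$.

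**Assumption A.2 (Mean curvature).** $\gamma_1H(\theta)\preceq G(\theta)\preceq\gamma_2H(\theta)$, where $0<\gamma_1\le\gamma_2$.

**Assumption A.3 (Gradient noise).** The noise $\xi=\nabla L(\theta;\mathcal B)-\nabla L(\theta)$ satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

**Assumption A.4 (Batch curvature).** $\beta_1G(\theta)\preceq G(\theta;\mathcal B)\preceq\beta_2G(\theta)$ for every batch, where $0<\beta_1\le\beta_2$.

When $\sigma=0$, a stepsize restriction with $\sigma$ in its denominator is omitted.

**Theorem A.5.** *Suppose that Assumptions A.1–A.4 and condition (4) hold, and that for some constant $\eta_{\min}>0$,*

$$
\eta_{\min}\le\eta_t\le\alpha\gamma_1\beta_1\min\left\{\frac12,\ \frac{\epsilon^2m_t}{18\,c'\sigma^2}\right\}.\tag{7}
$$

*Then*

$$
\mathbb E T_\epsilon\le\frac{24\,\Delta\,(\overline m+3c')}{\eta_{\min}\,\epsilon^2}.
$$

*Proof.* Condition on the past and drop the index $t$. Put

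$$
p=\langle\nabla L(\theta),z\rangle,\quad q=\langle\xi,z\rangle,\quad s=\frac{\eta}{\alpha\gamma_1\beta_1},\quad U=m+\alpha\beta_2z^\top G(\theta)z,\quad w=1-\frac mU .
$$

Assumptions A.2 and A.4 give $m\le D\le U$, $\ \eta z^\top Hz\le s(D-m)$ and $U-D\le\rho(U-m)$. Hence

$$
\frac{\eta\,z^\top Hz}{D}\le sw,\qquad 0\le1-\frac DU\le\rho w .\tag{8}
$$

The step is $-\eta(p+q)z/D$. By Taylor's theorem and Assumption A.1,

$$
\begin{aligned}
\frac{L(\theta_{t+1})-L(\theta_t)}{\eta}
&\le-\frac{p(p+q)}{D}+\frac{\eta\,z^\top Hz}{D}\cdot\frac{(p+q)^2}{2D}\\
&\le-\frac{pq}{U}+\frac{-p^2+\rho w|pq|+sw(p^2+q^2)}{D}\\
&\le-\frac{pq}{U}-\frac{p^2}{4U}+(s+\rho^2)\left(\frac{q^2}{m}-\frac{q^2}{U}\right).
\end{aligned}\tag{9}
$$

The second line uses (8) and $\frac1D=\frac1U+\frac1D(1-\frac DU)$. The third uses $\rho w|pq|\le p^2/4+\rho^2w^2q^2$ with $w\le1$ and $s\le\frac12$, followed by $m\le D\le U$.

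Now take expectations. The term $pq/U$ has mean zero, because $p$ and $U$ do not depend on the batch. Since $\alpha\beta_2\operatorname{tr}G(\theta)\le c'$, Lemma A.8 below gives

$$
\mathbb E_z\frac{\langle v,z\rangle^2}{U}\ge\frac{\|v\|^2}{m+3c'}\qquad\text{for every }v.
$$

Apply this to $v=\nabla L(\theta)$ and, conditionally on the batch, to $v=\xi$. As $\frac1m-\frac1{m+3c'}=\frac{3c'}{m(m+3c')}$, we obtain

$$
\mathbb E_tL(\theta_{t+1})-L(\theta_t)\le-\frac{\eta}{m+3c'}\left(\frac{\|\nabla L(\theta_t)\|^2}{4}-(s+\rho^2)\frac{3c'\sigma^2}{m}\right).\tag{10}
$$

On the event $\{t<T_\epsilon\}$, conditions (7) and (4) make the bracket at least $\epsilon^2(\frac14-\frac16-\frac1{24})=\epsilon^2/24$. This event is determined by the past. Multiplying (10) by its indicator, taking expectations and summing over $t<n$ gives

$$
\frac{\eta_{\min}\epsilon^2}{24(\overline m+3c')}\,\mathbb E\min\{T_\epsilon,n\}\le L(\theta_0)-\mathbb E L(\theta_{\min\{T_\epsilon,n\}})\le\Delta .
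$$

Let $n\to\infty$. □

**Corollary A.6 (Theorem C.6, corrected).** *Under Assumptions A.1–A.4 and conditions (4) and (5), the stepsize $\eta_t=\eta_t^\circ$ gives*

$$
\mathbb E T_\epsilon\le\max\{144N_1/\alpha,\ 864\pi N_2\}.
$$

*Proof.* Condition (5) gives $c'\le2\alpha(c'+m_t)$. Since $\gamma_1\beta_1\le\gamma_2\beta_2$ and $36\le12\pi$, the stepsize (2) obeys the upper bound in (7). Take $\eta_{\min}$ to be its value at $m_t=\underline m$, and use $\overline m+3c'\le3(\overline m+c')$. □

**Corollary A.7 (The rate of Theorem 4.1, for every $\epsilon$).** *Let Assumptions A.1–A.4 hold, let $\epsilon>0$, and put $K=\max\{1,\sigma^2/\epsilon^2\}$. Take any $\alpha\in(0,1)$, define $c_0$ by $\underline m=72Kc'$, take any $c_1\ge c_0$, and set $\eta_t=\alpha\gamma_1\beta_1/2$. Then*

$$
\mathbb E T_\epsilon\le3600\,\frac{c_1}{c_0}\,\frac{\gamma_2\beta_2}{\gamma_1\beta_1}\;d_{\rm eff}\max\left\{\frac{\Delta L_1}{\epsilon^2},\frac{\Delta L_1\sigma^2}{\epsilon^4}\right\}.
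$$

*Proof.* Conditions (4) and (7) hold because $\rho\le1$ and $K\epsilon^2\ge\sigma^2$. Substitute $\overline m+3c'\le75Kc'c_1/c_0$ into Theorem A.5. □

With $\alpha=1/(72K)$ and $c_1=O(c_0)$, both $\underline m$ and $\overline m$ are $\Theta(d_{\rm eff}L_1)$. This is the clipping scale at which the submission's Remark C.7 derives Theorem 4.1. For these parameters, Corollary A.6 gives the same order with the original stepsize (2).

**Lemma A.8.** *Let $z$ be standard Gaussian or Rademacher, let $A\succeq0$, and let $m>0$. Then for every $v$,*

$$
\mathbb E\frac{\langle v,z\rangle^2}{m+z^\top Az}\ge\frac{\|v\|^2}{m+3\operatorname{tr}A}.
$$

*Proof.* We may take $\|v\|=1$. For a unit vector $u$, expansion gives $\mathbb E\langle u,z\rangle^4=3+(\mathbb Ez_1^4-3)\sum_iu_i^4\le3$. Thus $\mathbb E\langle v,z\rangle^2\langle u,z\rangle^2\le3$, and diagonalizing $A$ yields $\mathbb E[\langle v,z\rangle^2(m+z^\top Az)]\le m+3\operatorname{tr}A$. By Cauchy-Schwarz,

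$$
1=\big(\mathbb E\langle v,z\rangle^2\big)^2\le(m+3\operatorname{tr}A)\;\mathbb E\frac{\langle v,z\rangle^2}{m+z^\top Az}.\qquad\square
$$

Lemma A.8 is a weighted variant of the Cauchy-Schwarz step in the submission's Eq. (21). There, that step controls only the signal. Here it also does the work of the submission's Eq. (22) and Lemma C.8, and it controls the bias.

## B Proofs of the Counterexamples

In both examples $g(h)=\frac12\|h\|^2$, the batch $\mathcal B$ is a uniform sign, and the envelope in Assumption A.1 is valid on the whole space. Both arguments apply to Gaussian and to Rademacher directions.

### B.1 Proof of Proposition 2

**The problem.** Let $d=1$ and $\kappa=1/(1-\rho)$, and set

$$
h(\theta;\mathcal B)=\big(\theta+\mathcal B\sigma,\ \cos(k_{\mathcal B}\theta),\ \sin(k_{\mathcal B}\theta)\big),\qquad k_-=0,\quad k_+=\sqrt{\kappa-1}.
$$

Then $L(\theta;\mathcal B)=\frac12(\theta+\mathcal B\sigma)^2+\frac12$, so $L'(\theta)=\theta$ and $\xi=\mathcal B\sigma$. The batch curvatures are $G_-=1$ and $G_+=\kappa$. All four assumptions hold with

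$$
H=L_1=d_{\rm eff}=1,\qquad \gamma_1=\gamma_2=\frac{1+\kappa}2,\qquad \beta_1=\frac2{1+\kappa},\qquad \beta_2=\kappa\beta_1 .
$$

**The drift.** Put $s=\eta_t/\alpha$ and $\bar s=\epsilon^2/(12\pi\alpha\sigma^2)$. By (2), $s\le\min\{\frac12,\bar s\}$. The increment is

$$
X=\theta_{t+1}-\theta_t=-sW_{\mathcal B}(\theta_t+\mathcal B\sigma),\qquad W_\pm=\frac{\alpha z^2}{m_t+\alpha G_\pm z^2}\in[0,1].
$$

Thus $\theta_{t+1}$ is a convex combination of $\theta_t$ and $-\mathcal B\sigma$. All iterates stay in $[-\sigma,\sigma]$, and $|X|\le2s\sigma$.

Since $m_t+\alpha\kappa z^2\le\kappa(m_t+\alpha z^2)$, subtraction gives $W_--W_+\ge\rho W_-^2$. Lemma A.8 gives $\mathbb E_tW_-\ge r$, so $\mathbb E_t(W_--W_+)\ge\rho r^2$. Writing $[x]_+=\max\{x,0\}$, we get

$$
\mathbb E_tX\ge s\big(4\delta-[\theta_t]_+\big)\ge s\big(\delta-[\theta_t-3\delta]_+\big).
$$

**The hitting time.** Let $\lambda=\delta/(4\sigma^2\bar s)$ and $V_t=e^{-\lambda(\theta_t-3\delta)}$. We have $|\lambda X|\le1$ and $\lambda^2X^2\le\lambda s\delta$. The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ gives

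$$
\mathbb E_te^{-\lambda X}\le1+s\lambda[\theta_t-3\delta]_+ .
$$

Because $[x]_+e^{-x}\le1$, it follows that $\mathbb E_tV_{t+1}\le V_t+\bar s$. Now $V_0=1$, while $V_t\ge e^{2\lambda\delta}$ whenever $|\theta_t|\le\epsilon\le\delta$. Stopping at $\min\{T_\epsilon,n\}$ yields $e^{2\lambda\delta}\Pr(T_\epsilon\le n)\le1+n\bar s$, which is (6). □

### B.2 Proof of Proposition 3

Take $h(\theta;\mathcal B)=\theta+\mathcal Be_1$ on $\mathbb R^d$, and $\underline m=\overline m=\alpha d$. Then $G(\theta;\mathcal B)=H=I$ and $d_{\rm eff}=d$, while $\sigma$, $L_1$ and all $\gamma_i,\beta_i$ equal $1$. Formula (2) gives $\eta_t=\min\{\alpha/2,1/(384\pi)\}=\alpha/2$. The update becomes

$$
\theta_{t+1}=\theta_t-\Lambda\langle\theta_t+\mathcal Be_1,u\rangle u,\qquad u=\frac z{\|z\|},\quad \Lambda=\frac{\|z\|^2}{2d+2\|z\|^2}.
$$

The variable $\Lambda\in[0,\frac12]$ is independent of $u$ and tends to $1/4$ in probability as $d\to\infty$. Also, $\mathbb Euu^\top=I/d$ and $\mathbb E\langle v,u\rangle^4\le3\|v\|^4/d^2$. For $Y_t=\|\theta_t\|^2$, expanding the square gives

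$$
\mathbb E_t(Y_{t+1}-Y_t)=-\frac{\mathbb E(2\Lambda-\Lambda^2)}{d}\,(Y_t-y_d),\qquad y_d=\frac{\mathbb E\Lambda^2}{\mathbb E(2\Lambda-\Lambda^2)}\to\frac17 .
$$

The fourth-moment bound gives $\mathbb E_t(Y_{t+1}-Y_t)^2=O(d^{-2})$ whenever $Y_t\le1$.

Start with $Y_0=y_d$, so that $\Delta=O(1)$ and $\max\{N_1,N_2\}=O(d)$. Let $S$ be the first time at which $|Y_t-y_d|\ge1/14$. The drift points toward $y_d$, so before time $S$ the quantity $(Y_t-y_d)^2$ grows in conditional mean by at most $O(d^{-2})$ per step. Stopping at $\min\{S,n\}$ gives $\Pr(S\le n)=O(n/d^2)$. Finally, $S\le T_\epsilon$ for large $d$, because $\frac17-\frac1{16}>\frac1{14}$. □

## C More Discussions on the Proof

**Independent batches.** Suppose that the curvature is measured on a second, independent batch, in the spirit of Tatzel et al. (2024). Then $pq/D$ already has mean zero and can be left in place in (9). The term $\rho^2$ disappears from (10), and Theorem A.5 holds without condition (4).

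**Small averaging weights.** For brevity, (9) bounds $w^2$ by $w$. One can instead use $w\le(U-m)/m$. Hölder's inequality and $\mathbb E\langle u,z\rangle^6\le15$ for unit $u$ give $\mathbb E_t[q^2(U-m)^2]\le15\sigma^2c'^2$. The bias term $3\rho^2c'\sigma^2/m$ in (10) may therefore be replaced by

$$
15\rho^2\sigma^2\left(\frac{c'}{m}\right)^2\left(1+\frac{3c'}{m}\right).
$$

This has the quadratic dependence on small $\alpha$ found by Yang et al. (2026). In particular, the sharpness of (4) shown in Section 5 concerns $\rho$ and $\sigma$, and not the ratio $c'/\underline m$.
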